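# Sharp Conditions on the Matrices and Radii in a Sequential Quadratic Programming Method for Potentially Infeasible Programs

Claude

*Autonomous unpublished manuscript*

Bounded runs of Burke's line search SQP method have a cluster point that is a Kuhn–Tucker, Fritz John, or external stationary point. The known proof confines the matrices and trust radii of the method to a compact set. We determine how far this can be relaxed for programs with locally Lipschitz derivatives, assuming neither feasibility nor a constraint qualification. Let the eigenvalues at iteration $i$ lie between multiples of $i^{-c}$ and $i^{a}$, let the radii be of order $i^{-b}$, and let the collar weights stay away from zero. If $c>0$, the usual margin is added to the penalty rule. We give a condition on $(a,b,c)$ that is necessary and sufficient for all bounded runs, on all such programs, to have a stationary cluster point. For fixed radii and uniformly positive definite matrices the condition is $a<2/3$. Thus linear growth, which is harmless in unconstrained trust region methods, can cause failure. Linear growth is admissible exactly when $3/5\le b\le1$. Sufficient conditions for arbitrary parameter sequences are also given.

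## 1. INTRODUCTION

This paper concerns the problem

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C \text{ and } x\in X,$$

in which $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives, and $C$ and $X$ are nonempty closed convex sets. These assumptions are always in force. The problem may be infeasible, and no constraint qualification is imposed.

Burke [1], following his work with Han [4], adapted the sequential quadratic programming (SQP) method of Wilson [15], Han [7], and Powell [11] to this setting. His search direction solves

$$\begin{aligned}&\text{minimize } \nabla f(x)^Td+\tfrac12d^THd\\ &\text{subject to } g(x)+g'(x)d\in C+\kappa\mathbb B^m,\quad x+d\in X,\quad d\in\beta\mathbb B^n.\end{aligned}\tag{1.1}$$

The collar $\kappa$ demands a fraction $\lambda$ of the best reduction of the linearized violation that is available within a radius $\rho\le\beta$. The step is then found by a line search on an exact penalty function whose parameter is raised when necessary.

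The main result of [1] is Theorem 8.1, with its Corollaries 8.3 and 8.4. It shows that a bounded run has a cluster point that is stationary in a generalized sense. It requires $(\rho_i,\beta_i,\lambda_i,H_i)$ to remain in a compact set. The matrices must be bounded and uniformly positive definite, and the radii may tend neither to zero nor to infinity. Burke identifies these restrictions as limitations in [1, Section 7, Remark (4)]. The one on the matrices is particularly awkward, since the available bounds on quasi-Newton matrices typically grow with $i$ (see [8]).

Our aim is to find out what can replace compactness. Let $\nu_i\ge 0$ be the least eigenvalue of $H_i$, and consider parameters with

$$\lambda_i\gtrsim1,\qquad i^{-b}\lesssim\rho_i\le\beta_i\lesssim i^{-b},\qquad \nu_i\gtrsim i^{-c},\qquad |H_i|\lesssim i^{a}.\tag{1.2}$$

Here $a,b\in[0,\infty)$ and $c\in[0,\infty]$, and $c=\infty$ means that the matrices are only positive semidefinite. The theory in [1] covers $a=b=c=0$. Put

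$$s:=\max\left\{a,\ b,\ \min\left\{\frac{3a-b}{2}+c,\ \frac{5(a-b)}{2}\right\}\right\},\tag{1.3}$$

and call $(a,b,c)$ *admissible* if either $s<1$, or $s=1$ and $b>0$.

Our main result, Theorems 6.1 and 7.2, is that **all bounded runs satisfying (1.2), on all problems NLP, have a stationary cluster point if and only if $(a,b,c)$ is admissible.** For $c=0$ this applies to Burke's own penalty rule. For $c>0$ we add a standard margin to that rule. The counterexamples are all runs on a single convex program in three variables that satisfies Slater's condition.

For $c=0$ the admissible region is as follows.

| Decay of the radii | Admissible growth of the matrices |
|---|---|
| $b=0$ | $a<2/3$ |
| $0<b\le 2/5$ | $a\le(2+b)/3$ |
| $2/5\le b\le3/5$ | $a\le b+2/5$ |
| $3/5\le b\le1$ | $a\le1$ |
| $b>1$ | none |

For semidefinite matrices and fixed radii the condition is $a<2/5$. Observe that shrinking the radii can enlarge the admissible growth. The reason is that a large matrix can drive the penalty parameter up to order $(\beta_i|H_i|)^{1/2}$, even at regular points, and a large penalty parameter shortens the steps.

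The closest results on unbounded matrices concern methods with a fixed merit function. Powell [12] proved that linear growth is harmless in unconstrained trust region methods. Toint [14] treated convex constraints, and Yuan [16] treated composite functions, which include exact penalty functions with a fixed parameter. Leconte and Orban [8] give complexity bounds under power growth. Byrd and Nocedal [5] avoid bounds on the matrices in a reduced Hessian SQP method, but they rely on the BFGS formula and on equality constraints of full rank.

The later methods for potentially infeasible problems in [3, 6, 10] keep uniformly convex models of bounded curvature. Burke's trust region method [2] adjusts its radii by a ratio test and keeps the matrices bounded. We know of no earlier determination of the admissible matrices or radii for a line search SQP method with an adaptive penalty parameter.

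Three restrictions should be noted. We assume Lipschitz derivatives where [1] assumes uniform continuity. Theorem 6.1, like the first assertion of [1, Corollary 8.4], yields one stationary cluster point; statements about all cluster points are in Theorem 5.1. Finally, the matrices in our counterexamples are chosen for the purpose and do not come from an updating formula.

Section 2 recalls the stationarity conditions and attaches a residual to them. Section 3 contains the estimates for the subproblems, and Section 4 states the algorithm. Section 5 treats arbitrary parameter sequences. Section 6 proves that admissibility is sufficient, and Section 7 proves that it is necessary.

We use the following notation.

- $|\cdot|$ is the Euclidean norm or the associated matrix norm, and $\mathbb B^n$ is the closed unit ball of an arbitrary norm on $\mathbb R^n$.
- $\|\cdot\|$ is a norm on $\mathbb R^m$, with closed unit ball $\mathbb B^m$ and dual norm $\|\cdot\|_0$. Distances to $C$ are taken in this norm.
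- $N(\cdot|C)$ is the normal cone and $\psi^*(\cdot|C)$ is the support function of $C$.
- For $x\in X$ we put $\varphi(x):=\operatorname{dist}(g(x)|C)$, $\ \ell(x,d):=\operatorname{dist}(g(x)+g'(x)d\,|\,C)$, and $Y(x,t):=(X-x)\cap t\mathbb B^n$.
- $p_i\lesssim q_i$ means that $p_i\le Kq_i$ with $K$ independent of $i$, and $p_i\asymp q_i$ means that both $p_i\lesssim q_i$ and $q_i\lesssim p_i$.

## 2. STATIONARITY CONDITIONS FOR NLP

Call $(\xi,u)\in\mathbb R_+\times\mathbb R^m$ a *multiplier pair* at $x\in X$ if

$$u\in N(g(x)\,|\,C+\varphi(x)\mathbb B^m)\quad\text{and}\quad -\xi\nabla f(x)-g'(x)^Tu\in N(x|X).\tag{2.1}$$

The following notions are those of [1, Definition 2.8].

**DEFINITION 2.2.** A point $x\in X$ is

(i) a *Kuhn–Tucker point* if $\varphi(x)=0$ and there is a multiplier pair with $\xi=1$;

(ii) a *Fritz John point* if $\varphi(x)=0$ and there is a multiplier pair with $\xi=0$, $u\ne0$;

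(iii) an *external stationary (ES) point* if $\varphi(x)>0$ and there is a multiplier pair with $\xi=0$, $u\neq0$.

Points of these three types are *stationary*. We call points of types (ii) and (iii) *singular*.

For $t>0$ define the residual

$$r_t(x,\xi,u):=\max_{e\in Y(x,t)}\big\{-(\xi\nabla f(x)+g'(x)^Tu)^Te\big\}+\big[\psi^*(u|C)+\varphi(x)\|u\|_0-\langle u,g(x)\rangle\big].\tag{2.3}$$

Both terms are nonnegative, and both vanish exactly when (2.1) holds. The residual is positively homogeneous in $(\xi,u)$. Since $tY(x,1)\subset Y(x,t)$ for $t\le1$,

$$r_t\ge t\,r_1\qquad(0<t\le1).\tag{2.4}$$

**LEMMA 2.5.** *Let $\Omega\subset X$ be compact.*

(1) *If $\Omega$ contains no singular point, there is an $\varepsilon>0$ such that $r_1(x,0,u)\ge\varepsilon\|u\|_0$ for all $u$ and all $x\in X$ within distance $\varepsilon$ of $\Omega$.*

(2) *If $\Omega$ contains no stationary point, $\varepsilon$ can be chosen so that, for those $x$ that also satisfy $\varphi(x)\le\varepsilon$, we have $r_1(x,\xi,u)\ge\varepsilon(\xi+\|u\|_0)$ for all $\xi\ge0$ and all $u$.*

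*Proof.* By convexity, the maximum in $r_1$ equals the supremum over $e=z-x$ with $z\in X$ and $z-x\in\operatorname{int}\mathbb B^n$. Each such $z$ remains eligible when $x$ is perturbed within $X$. Hence $r_1$ is lower semicontinuous on $X\times\mathbb R_+\times\mathbb R^m$.

Suppose that one of the assertions fails for every $\varepsilon$. Normalize so that $\xi+\|u\|_0=1$ and pass to a limit. This gives $\bar x\in\Omega$ and a nonzero pair with $r_1(\bar x,\bar\xi,\bar u)=0$. In case (1) we have $\bar\xi=0$, so $\bar x$ is singular. In case (2) we have $\varphi(\bar x)=0$, so $\bar x$ is stationary. ∎

## 3. THE MODIFIED SUBPROBLEMS

Let $x\in X$, $0<\rho\le\min\{1,\beta\}$, $0<\lambda\le1$, and let $H$ be symmetric and positive semidefinite. Any other fixed upper bound on $\rho$ reduces to this one by rescaling $\mathbb B^n$. Define

$$\theta:=\lambda\Big[\varphi(x)-\min_{e\in Y(x,\rho)}\ell(x,e)\Big],\qquad \kappa:=\varphi(x)-\theta.\tag{3.1}$$

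Then $0\le\theta\le\varphi(x)$. The feasible region of (1.1) is $\{e\in Y(x,\beta):\ell(x,e)\le\kappa\}$, which is nonempty, compact, and convex. Hence (1.1) has a solution $d$, and

$$\nabla f(x)^Td+d^THd\le(\nabla f(x)+Hd)^Te\qquad\text{for all feasible } e.\tag{3.2}$$

The constants in the next lemma do not depend on the parameters of the subproblem.

**LEMMA 3.3.** *Let $\Omega\subset X$ be compact and contain no singular point, and let $\varepsilon$ be as in Lemma 2.5. There is a $K>0$ such that the following hold for every $x\in X$ within distance $\varepsilon$ of $\Omega$, every $(\rho,\beta,\lambda,H)$, and every solution $d$ of (1.1).*

(1) $\theta\ge\lambda\min\{\varphi(x),\varepsilon\rho\}$.

(2) $\nabla f(x)^Td+d^THd\le K(1+|Hd|)\,\theta$.

(3) *If $\Omega$ contains no stationary point, $\varphi(x)\le\varepsilon$, and $\theta<\varepsilon\rho$, then $\varepsilon\rho\le K\rho|Hd|-\nabla f(x)^Td$.*

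*Proof.* We have $\ell(x,e)=\sup\{\langle u,g(x)+g'(x)e\rangle-\psi^*(u|C):\|u\|_0\le1\}$. The expression in braces is affine in $e$, and it is concave and upper semicontinuous in $u$ on the convex set where it is finite. As $Y(x,t)$ is compact and convex, the minimax theorem [13] applies. With (2.4) it gives, for $0<t\le1$,

$$\min_{e\in Y(x,t)}\ell(x,e)=\sup_{\|u\|_0\le1}\{\varphi(x)\|u\|_0-r_t(x,0,u)\}\le\max\{0,\varphi(x)-\varepsilon t\}.\tag{3.4}$$

(1) Take $t=\rho$ in (3.4).

(2) There is a feasible $e\in(\theta/\varepsilon)\mathbb B^n$. Indeed, if $\theta=0$, take $e=0$. If $0<\theta\le\varepsilon\rho$, use (3.4) with $t=\theta/\varepsilon$. If $\theta>\varepsilon\rho$, take the minimizer in (3.1). Substituting $e$ in (3.2) proves the claim.

(3) Let $q$ denote the objective of (1.1). The convex set

$$\{(q(e)-q(d)+y_0,\ g(x)+g'(x)e-y):\ e\in Y(x,\beta),\ y\in C+\kappa\mathbb B^m,\ y_0>0\}$$

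does not contain the origin. Separation yields a nonzero $(\xi,u)$ with $\xi\ge0$ such that

$$\langle u,g(x)+g'(x)d\rangle=\psi^*(u|C)+\kappa\|u\|_0$$

and $d$ minimizes $\xi q(e)+\langle u,g'(x)e\rangle$ over $Y(x,\beta)$.

By the first property, the bracket in (2.3) equals $\theta\|u\|_0+\langle u,g'(x)d\rangle$. By the second, every $e\in Y(x,\rho)$ satisfies

$$-(\xi\nabla f(x)+g'(x)^Tu)^Te\le\xi(Hd)^Te-\xi\big(\nabla f(x)^Td+d^THd\big)-\langle u,g'(x)d\rangle .$$

Adding these and using Lemma 2.5(2) and (2.4), we obtain

$$\varepsilon\rho(\xi+\|u\|_0)\le r_\rho(x,\xi,u)\le\xi\big(K\rho|Hd|-\nabla f(x)^Td\big)+\theta\|u\|_0 .$$

Since $\theta<\varepsilon\rho$, this forces $\xi>0$, and the claim follows. ∎

## 4. THE ALGORITHM

Write $P_\alpha:=f+\alpha\varphi$ and $\varphi_i:=\varphi(x_i)$.

*Initialization:* Choose $x_1\in X$, $\alpha_1>0$, $\sigma\in[0,1)$, $\gamma_1\in(0,1]$, $\gamma_2\in(0,1)$, and $0<\mu_1\le\mu_2<1$.

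*The Iteration:* Stop if $x_i$ is stationary. Otherwise choose $(\rho_i,\beta_i,\lambda_i,H_i)$ as in Section 3, compute $\theta_i$, and let $d_i$ solve (1.1). Put $\pi_i:=0$ if $\theta_i=0$, and otherwise

$$\pi_i:=\frac{\nabla f(x_i)^Td_i+d_i^TH_id_i}{(1-\sigma)\theta_i}.\tag{4.1}$$

Set $\alpha_{i+1}:=\alpha_i$ if $\pi_i\le\alpha_i$, and $\alpha_{i+1}:=\max\{\pi_i,2\alpha_i\}$ if not. Let

$$\Delta_i:=-\nabla f(x_i)^Td_i+\alpha_{i+1}\big[\varphi_i-\ell(x_i,d_i)\big].$$

Set $x_{i+1}:=x_i+\tau_id_i$, where $\tau_i\in(0,1]$ satisfies

$$P_{\alpha_{i+1}}(x_i+\tau_id_i)\le P_{\alpha_{i+1}}(x_i)-\mu_1\tau_i\Delta_i.\tag{4.2}$$

We also require that either $\tau_i\ge\gamma_1$, or (4.2) fails when $(\tau_i,\mu_1)$ is replaced by $(\bar\tau_i,\mu_2)$ for some $\bar\tau_i\in(0,1]$ with $\tau_i\ge\gamma_2\bar\tau_i$.

We assume from now on that

$$\sigma>0\qquad\text{or}\qquad\inf_i\nu_i>0.\tag{4.3}$$

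*Remarks.* (1) For $\sigma=0$ this is the algorithm of [1, Section 7], with step lengths at most one and without the compact parameter set. A margin $\sigma>0$ is standard in SQP methods [9, Section 18.3].

(2) Backtracking through $1,\gamma_2,\gamma_2^2,\dots$ until (4.2) holds meets the step length requirements.

(3) Put $I:=\{i:\alpha_i<\alpha_{i+1}\}$. Either $I$ is finite and $\alpha_i$ is eventually constant, or $I$ is infinite and $\alpha_i\to\infty$.

If $\theta_i=0$, then $e=0$ is feasible in (1.1), so the numerator in (4.1) is nonpositive by (3.2). In all cases, therefore,

$$\Delta_i\ge-\nabla f(x_i)^Td_i+\alpha_{i+1}\theta_i\ge d_i^TH_id_i+\sigma\alpha_{i+1}\theta_i.\tag{4.4}$$

The next lemma is an analogue of Powell's estimate for the decrease of a quadratic model [12]. With $1/0=\infty$, put

$$D_i:=\min\{\lambda_i\rho_i,\ 1/|H_i|\}.$$

**LEMMA 4.5.** *Let $\Omega\subset X$ be compact and contain no stationary point, and let $\varepsilon$ be as in Lemma 2.5. For the iterates within distance $\varepsilon$ of $\Omega$ we have $\Delta_i+\theta_i\gtrsim D_i$. For those that also satisfy $\varphi_i\le\varepsilon$ and $\theta_i<\varepsilon\rho_i$, we have $\Delta_i\gtrsim D_i$.*

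*Proof.* By (4.4), $-\nabla f(x_i)^Td_i\le\Delta_i$ and $|H_id_i|^2\le|H_i|\,d_i^TH_id_i\le|H_i|\Delta_i$. If $\varphi_i\le\varepsilon$ and $\theta_i<\varepsilon\rho_i$, Lemma 3.3(3) gives

$$\varepsilon\rho_i\le K\rho_i(|H_i|\Delta_i)^{1/2}+\Delta_i .$$

Hence $\Delta_i\ge\varepsilon\rho_i/2$ or $|H_i|\Delta_i\ge(\varepsilon/2K)^2$. In the remaining cases $\theta_i\ge\varepsilon\lambda_i\rho_i$, either directly or by Lemma 3.3(1). ∎

By (4.3) and (4.4), $\Delta_i=0$ implies $\theta_i=0$. Taking $\Omega=\{x_i\}$, we see that $\Delta_i>0$ whenever $x_i$ is not stationary.

For $\tau\in[0,1]$, the convexity of $\ell(x_i,\cdot)$ and Taylor's formula give

$$\varphi(x_i+\tau d_i)\le\varphi_i-\tau[\varphi_i-\ell(x_i,d_i)]+L\tau^2|d_i|^2,\tag{4.6}$$

$$P_{\alpha_{i+1}}(x_i+\tau d_i)\le P_{\alpha_{i+1}}(x_i)-\tau\Delta_i+L(1+\alpha_{i+1})\tau^2|d_i|^2,\tag{4.7}$$

where $L$ depends only on a ball containing $x_i$ and $x_i+\tau d_i$. In particular, backtracking terminates.

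A finite run ends at a stationary point. By a *bounded run* we shall mean an infinite run for which $\{x_i\}$ is bounded.

**LEMMA 4.8.** *In a bounded run,*

$$\tau_i\gtrsim\min\left\{1,\ \frac{\max\{\nu_i,\ \Delta_i/\beta_i^2\}}{\alpha_{i+1}}\right\}.$$

*Proof.* Suppose that $\tau_i<\gamma_1$. Since $|\bar\tau_id_i|\le|x_{i+1}-x_i|/\gamma_2$, a single $L$ serves in (4.7) for all such trial points. The failure of the test at $\bar\tau_i$ gives

$$(1-\mu_2)\Delta_i<L(1+\alpha_{i+1})\bar\tau_i|d_i|^2 .$$

Now use $\tau_i\ge\gamma_2\bar\tau_i$, $\alpha_{i+1}\ge\alpha_1$, $\Delta_i\ge\nu_i|d_i|^2$, and $|d_i|\lesssim\beta_i$. ∎

## 5. CONVERGENCE FOR ARBITRARY PARAMETER SEQUENCES

No monotonicity or regularity of the parameter sequences is assumed in this section. Put

$$w_i:=D_i\min\big\{1,\ \max\{\nu_i,\ D_i/\beta_i^2\}\big\}.$$

**THEOREM 5.1.** *Consider a bounded run.*

(1) *Suppose that $I$ is infinite. If $\beta_i|H_i|\lesssim1$, or if $|H_i|\lesssim1$ and $\nu_i\gtrsim1$, then every cluster point of $\{x_i:i\in I\}$ is a Fritz John point or an ES point.*

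(2) *If $I$ is finite and $\sum w_i=\infty$, then some cluster point is stationary.*

(3) *If $I$ is finite, $\beta_i\lesssim D_i$, and $\sum\beta_i=\infty$, then every cluster point is stationary.*

(4) *If $\beta_i\lesssim\lambda_i\rho_i$ and $\sum\beta_i=\infty$, then every infeasible cluster point is an ES point, however fast the matrices grow.*

*Proof.* (1) Let a subsequence indexed in $I$ converge to a nonsingular point. Along it, Lemma 3.3(2) gives $\pi_i\lesssim1+|H_id_i|$. Under the first hypothesis, $|H_id_i|$ is bounded. Under the second, Lemma 3.3(2) also gives $|d_i|^2\lesssim d_i^TH_id_i\lesssim1+|d_i|$, so $|H_id_i|$ is again bounded. This contradicts $\pi_i>\alpha_i\to\infty$.

Before turning to the other parts, we show that

$$\sum\tau_i(\Delta_i+\theta_i)<\infty\qquad\text{if $I$ is finite.}\tag{5.2}$$

The sum of the $\tau_i\Delta_i$ is finite by (4.2). If $\sigma>0$, then $\theta_i\lesssim\Delta_i$ by (4.4). If $\nu_i\gtrsim1$, then $\sum\tau_i^2|d_i|^2\lesssim\sum\tau_i\Delta_i$, and (4.6) gives $\tau_i\theta_i\le\varphi_i-\varphi_{i+1}+L\tau_i^2|d_i|^2$. Either way (5.2) follows.

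(2) Suppose that no cluster point is stationary. Lemma 4.5, applied to the set of cluster points, gives $\Delta_i+\theta_i\gtrsim D_i$ for large $i$. If $\nu_i\gtrsim1$, then $\tau_i\gtrsim1$ by Lemma 4.8. If $\sigma>0$, then $\Delta_i\gtrsim D_i$, and Lemma 4.8 gives $\tau_i\gtrsim w_i/D_i$. In both cases $\tau_i(\Delta_i+\theta_i)\gtrsim w_i$, contrary to (5.2).

(3) and (4). In both parts $\beta_i\lesssim1$. Let $\bar x$ be a cluster point that violates the assertion, and let $U$ be a small ball about $\bar x$. For $x_i\in U$ we have $\Delta_i+\theta_i\gtrsim\beta_i$ in part (3), by Lemma 4.5. In part (4) we have $\theta_i\gtrsim\beta_i$, by Lemma 3.3(1). We claim that

$$\sum_{x_i\in U}\beta_i<\infty.\tag{5.3}$$

Suppose that $I$ is finite. For $x_i\in U$, either $\nu_i\gtrsim1$ or $\Delta_i\gtrsim\beta_i$, so $\tau_i\gtrsim1$ by Lemma 4.8. Then (5.3) follows from (5.2).

Suppose that $I$ is infinite, so that we are in part (4). Since $|\nabla f(x_i)^Td_i|\lesssim\beta_i$ and $\alpha_i\to\infty$, inequality (4.4) gives $\Delta_i/\alpha_{i+1}\gtrsim\beta_i$ for large $i$ with $x_i\in U$. Hence $\tau_i\gtrsim1$ for these $i$. The nonnegative numbers

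$$E_i:=\big(f(x_i)-\inf_jf(x_j)\big)/\alpha_i+\varphi_i$$

satisfy $E_{i+1}\le E_i-\mu_1\tau_i\Delta_i/\alpha_{i+1}$. This proves (5.3).

By (5.3), the steps that start in $U$ have finite total length. Since the iterates return arbitrarily close to $\bar x$, they eventually remain in $U$. Then (5.3) contradicts $\sum\beta_i=\infty$. ∎

**COROLLARY 5.4.** *A bounded run has a stationary cluster point in each of the following cases:*

(1) *$|H_i|\lesssim1$, $\nu_i\gtrsim1$, and $\sum\lambda_i\rho_i=\infty$;*

(2) *$\lambda_i\gtrsim1$, $\rho_i\asymp\beta_i\asymp(1+|H_i|)^{-1}$, and $\sum(1+|H_i|)^{-1}=\infty$.*

*In case (2), every cluster point is stationary if $\{\alpha_i\}$ is bounded.*

*Proof.* We have $w_i\gtrsim\lambda_i\rho_i$ in case (1), and $w_i\gtrsim D_i\gtrsim\beta_i$ in case (2). Apply parts (1)–(3) of Theorem 5.1. ∎

*Remarks.* (1) In case (1) the radii $\beta_i$ may be unbounded, and the series condition is necessary. To see this, suppose that $\sum\lambda_i\rho_i<\infty$. Take $f=0$, $g(x)=x$, $C=(-\infty,0]$, $X=\mathbb R$, $H_i=1$, and $x_1=2+\sum\lambda_i\rho_i$. Unit steps are accepted and give $x_{i+1}=x_i-\lambda_i\rho_i$. The iterates converge to the nonstationary point $2$.

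(2) Parts (1) and (3) of Theorem 5.1 contain the conclusions of [1, Corollary 8.3] for bounded runs. Results like part (4) are known for related methods with bounded matrices [3, 10]. The rescaled merit function $E_i$ is a familiar device there.

## 6. CONVERGENCE UNDER POWER LAWS

When $\beta_i|H_i|$ is unbounded, the penalty parameter may diverge although no cluster point is singular. Each increase of $\alpha$ then raises the penalty function, possibly by a large amount. We control these increases by damping the penalty term logarithmically.

**THEOREM 6.1.** *Let the parameters satisfy (1.2), with $\sigma>0$ if $c>0$. If $(a,b,c)$ is admissible, then every bounded run has a stationary cluster point.*

*Proof.* Suppose that no cluster point is stationary. Lemmas 3.3 and 4.5, with $\Omega$ the set of cluster points, then apply for all large $i$. Only large $i$ are considered below. Put

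$$B_i:=i^{-b},\qquad A_i:=i^{(a-b)/2}.$$

When $a>b$, definition (1.3) says that

$$i^{-a}\min\big\{1,\ \max\{i^{-c},i^{2b-a}\}/A_i\big\}=i^{-s}.\tag{6.2}$$

If $a\le b$, then $w_i\gtrsim i^{-b}$. If $a>b$, then $w_i\gtrsim i^{-s}$ by (6.2), since $A_i\ge1$. As $b\le s\le1$, we have $\sum w_i=\infty$ in both cases. By Theorem 5.1(2), $I$ is infinite. By Theorem 5.1(1), $a>b$. Thus

$$\alpha_i\to\infty\qquad\text{and}\qquad b<a\le1.$$

*Step 1: Basic estimates.* Lemma 3.3(1) provides $\varepsilon_1\in(0,1]$ with

$$\theta_i\ge\varepsilon_1\min\{\varphi_i,B_i\}.\tag{6.3}$$

Choose $G>0$ so that $|\nabla f(x_i)^Td_i|\le GB_i$ and $|f(x_{i+1})-f(x_i)|\le G\tau_iB_i$. From (4.4) and (4.2) we get

$$\Delta_i\ge\alpha_{i+1}\theta_i-GB_i,\qquad \varphi_{i+1}\le\varphi_i-\tau_i\left(\mu_1\theta_i-\frac{2GB_i}{\alpha_{i+1}}\right).\tag{6.4}$$

Next, $\theta_i\le\varphi_i-\ell(x_i,d_i)\le\|g'(x_i)d_i\|\lesssim B_i$. So Lemma 3.3(2) gives $d_i^TH_id_i\lesssim B_i+|H_id_i|\theta_i$, and therefore

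$$|H_id_i|^2\lesssim i^a\,d_i^TH_id_i\lesssim A_i^2+i^a\theta_i|H_id_i| .$$

It follows that

$$\pi_i\lesssim1+|H_id_i|\lesssim A_i+i^a\theta_i.\tag{6.5}$$

In particular $\pi_i\lesssim i$. Since $\alpha_{i+1}\le\max\{\alpha_i,2\pi_i\}$, we also have $\alpha_i\lesssim i$.

*Step 2: Eventually $\varphi_i\le B_i$.* Suppose that $\varphi_i\ge B_i/2$. By (6.3), (6.4), and $\alpha_i\to\infty$, we have $\Delta_i/\alpha_{i+1}\gtrsim B_i$. Hence $\tau_i\gtrsim1$ by Lemma 4.8, and

$$\varphi_{i+1}\le\varphi_i-\varepsilon_2B_i$$

for a fixed $\varepsilon_2>0$. If instead $\varphi_i<B_i/2$, then (6.4) gives $\varphi_{i+1}\le B_i/2+o(B_i)$.

Since $\sum B_i=\infty$, the inequality $\varphi_i\le B_i$ holds for arbitrarily large $i$. Since $B_{i+1}/B_i\to1$, the two estimates show that it then persists. Consequently $\theta_i\ge\varepsilon_1\varphi_i$ for large $i$.

Put $Z_i:=4GB_i/(\mu_1\varepsilon_1)$. Call the iteration $i$ *high* if $\alpha_{i+1}\varphi_i>Z_i$, and *low* otherwise. At a high iteration, (6.4) gives

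$$\Delta_i\ge\tfrac12\varepsilon_1\alpha_{i+1}\varphi_i,\qquad \varphi_{i+1}\le\big(1-\tfrac12\mu_1\varepsilon_1\tau_i\big)\varphi_i.\tag{6.6}$$

*Step 3: There is an infinite set $J$ such that $\alpha_k\lesssim A_k$ for $k\in J$.* This is clear if $\alpha_{i+1}<A_i$ infinitely often. So assume that $\alpha_{i+1}\ge A_i$ for all large $i$, and put $T_i:=Z_i/A_i$.

If $\varphi_i>T_i$, then $i$ is high. Lemma 4.8 and (6.6) give

$$\tau_i\gtrsim\min\{1,\varphi_i/B_i^2\}\gtrsim1/A_i\ge i^{-1/2},$$

so $\varphi_{i+1}\le(1-\varepsilon_3i^{-1/2})\varphi_i$ for a fixed $\varepsilon_3>0$. If $\varphi_i\le T_i$, then $\varphi_{i+1}\le2T_i$ by (6.4). Because $T_i/T_{i+1}\le1+1/i$, both cases give

$$\varphi_{i+1}/T_{i+1}\le\max\{\varphi_i/T_i,\ 4\}$$

for large $i$. Hence $\theta_i\le\varphi_i\lesssim B_i/A_i$, and (6.5) becomes $\pi_i\lesssim A_i$. For $k\in I$ we have $\alpha_k<\pi_k\lesssim A_k$, so we may take $J=I$.

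*Step 4: A damped penalty function.* Define

$$\Gamma_i(z):=\begin{cases}z,&0\le z\le Z_i,\\ Z_i\big(1+\log(z/Z_i)\big),&z>Z_i,\end{cases}\qquad V_i:=f(x_i)+\Gamma_i(\alpha_i\varphi_i).$$

The sequence $\{V_i\}$ is bounded below. The function $\Gamma_i$ is concave and continuously differentiable, and $z\Gamma_i'(z)\le Z_i$. Also $\Gamma_{i+1}\le\Gamma_i$, because $Z_{i+1}\le Z_i$. These properties imply

$$V_{i+1}-V_i\le Z_i\log\frac{\alpha_{i+1}}{\alpha_i}+S_i,$$

where

$$S_i:=f(x_{i+1})-f(x_i)+\Gamma_i'(\alpha_{i+1}\varphi_i)\,\alpha_{i+1}(\varphi_{i+1}-\varphi_i).$$

At a low iteration the derivative equals one, so $S_i\le-\mu_1\tau_i\Delta_i$ by (4.2). Moreover $\theta_i\le\varphi_i\le Z_i/\alpha_{i+1}=o(B_i)$, so Lemma 4.5 gives $\Delta_i\gtrsim D_i\gtrsim i^{-a}$.

At a high iteration, (6.6) gives $\Delta_i\gtrsim B_i\ge i^{-a}$ and

$$S_i\le G\tau_iB_i+Z_i\,\frac{\varphi_{i+1}-\varphi_i}{\varphi_i}\le G\tau_iB_i-2G\tau_iB_i\le-G\tau_ii^{-a}.$$

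In both cases, then, $-S_i\gtrsim\tau_ii^{-a}$ and $\Delta_i\gtrsim i^{-a}$. Summation yields

$$\sum_{i<k}\tau_ii^{-a}\lesssim1+\sum_{i<k}i^{-b}\log\frac{\alpha_{i+1}}{\alpha_i},\tag{6.7}$$

and Lemma 4.8 yields

$$\tau_i\gtrsim\min\big\{1,\ \max\{i^{-c},i^{2b-a}\}/\alpha_{i+1}\big\}.\tag{6.8}$$

*Step 5: Conclusion.* Let $k\in J$ be large and let $k/2\le i<k$. Then $\alpha_{i+1}\le\alpha_k\lesssim A_k\lesssim A_i$. By (6.8) and (6.2),

$$\sum_{k/2\le i<k}\tau_ii^{-a}\gtrsim k^{1-s}\qquad(k\in J).\tag{6.9}$$

Suppose that $b=0$, so that $s<1$. Since $\alpha_k\lesssim k$, the right side of (6.7) is $O(\log k)$. This contradicts (6.9).

Suppose that $b>0$. The indices $2^j\le i<2^{j+1}$ contribute $O((j+1)2^{-jb})$ to the right side of (6.7). Hence $\sum\tau_ii^{-a}$ converges, and the left side of (6.9) tends to zero. This contradicts $s\le1$. ∎

## 7. NECESSITY OF THE CONDITION

Write $x=(t,z,v)$ and consider the convex program

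$$\text{minimize } -t\quad\text{subject to } z+v^2\le0,\quad t\le0.\tag{7.1}$$

Thus $g(x)=z+v^2$, $C=(-\infty,0]$, and $X=\{t\le0\}$. The program has solutions and satisfies Slater's condition. No point with $t<0$ is stationary, since $\nabla g=(0,1,2v)$ never vanishes and is orthogonal to $\nabla f=(-1,0,0)$.

We use Euclidean norms and take $\lambda_i=\mu_1=\mu_2=\gamma_2=\frac12$ and $\gamma_1=1$. The step length is the first of $1,\frac12,\frac14,\dots$ that satisfies (4.2).

**THEOREM 7.2.** *Suppose that $(a,b,c)$ is not admissible. Let $\sigma\in[0,1)$, with $\sigma>0$ if $c>0$. Then there is a bounded run on (7.1) that satisfies (1.2) and has no stationary cluster point.*

The runs that we construct have $\beta_i\le5$ and bounded $t$-coordinates. After a translation in $t$, all iterates have $t\le-6$. The constraint $x+d\in X$ is then redundant and no cluster point is stationary. We therefore ignore $X$.

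The following lemma uses the symmetric rank-one formula to realize prescribed directions.

**LEMMA 7.3.** *Let $|d|\le\beta$, $\nu>0$, $u\ge0$, and $p:=(1,0,0)-u\nabla g(x)$. Suppose that $g(x)+\nabla g(x)^Td\le\kappa$, with equality if $u>0$, and that $p^Td\ge2\nu|d|^2>0$. Put*

$$H:=\nu\,\mathrm{Id}+\frac{(p-\nu d)(p-\nu d)^T}{(p-\nu d)^Td}.$$

*Then the eigenvalues of $H$ lie in $[\nu,\ \nu+2|p|^2/p^Td]$, the vector $d$ is the unique solution of (1.1), and $\nabla f^Td+d^THd=-u\nabla g(x)^Td$.*

*Proof.* We have $(p-\nu d)^Td\ge\frac12p^Td$ and $|p-\nu d|\le|p|$, which give the bounds on the eigenvalues. Also $Hd=p$, that is, $\nabla f+Hd+u\nabla g(x)=0$. So $d$ satisfies the Kuhn–Tucker conditions of the strictly convex program (1.1). Multiplying the last equation by $d$ gives the final identity. ∎

In particular, the penalty parameter is unchanged whenever the lemma is used with $u=0$.

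*Proof of Theorem 7.2.* Suppose first that $\max\{a,b\}>1$. Start with $z=-1$ and $v=0$, and take $H_i=i^a\,\mathrm{Id}$ and $\beta_i=2\rho_i=i^{-b}$. Then $d_i=(i^{-\max\{a,b\}},0,0)$ and $\tau_i=1$, so the iterates converge.

Now let $a,b\le1$. Then

$$s=\frac{3a-b}2+\min\{c,\ a-2b\}\ge1,$$

with strict inequality if $b>0$. In particular $a>b$. If $c=\infty$, replace $c$ by $a$. This leaves $s$ unchanged and only strengthens (1.2).

Fix an even integer $R$ with $(1-\sigma)R^{(a-b)/2}\ge20$. The run consists of cycles $j=1,2,\dots$. In cycle $j$, put $N:=R^j$ and

$$\delta:=N^{-b},\qquad M:=N^a,\qquad A:=N^{(a-b)/2},\qquad\nu:=N^{-c}/50,$$

$$\omega:=\min\{\delta,\ N^{(c-a)/2}\},\qquad\eta:=\delta/\sqrt{2A}.$$

Then $AM\omega^2=N^{s-a}\ge1$. Let $\tau$ be the smallest integer power of $2$ that is at least $N^{a-s}$, and put $h:=\tau\omega/2$. We have

$$\tau\le1,\qquad AM\tau\omega^2\ge1,\qquad N\tau/M\le2N^{1-s},\qquad\max\{1/M,\omega,h,\eta\}\le\delta\le1.\tag{7.4}$$

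Primes denote the corresponding quantities of the next cycle.

Throughout the cycle we take $\rho_i=\delta$ and $\beta_i=5\delta$, and we obtain $H_i$ from Lemma 7.3. The cycle starts with $\alpha=A$ at a point $(t,-h^2,h)$. It has four stages.

*Stage 1: $N$ short steps.* At the feasible point $(t,-h^2,\pm h)$ take $d=(1/M,0,\mp\omega)$ and $u=0$. Here $\kappa=0$, $\nabla g^Td<0$, and $|d|\le2\delta$. Also

$$2\nu|d|^2\le\tfrac{2}{25M}\le\tfrac1M=p^Td .$$

So Lemma 7.3 applies, with $|H|\lesssim M$ and $\Delta=1/M$.

At the step length $k\tau$, with $k\ge 1$, the value of $g$ is $k(k-1)\tau^2\omega^2$. The change in $P_A$ is therefore

$$\frac{k\tau}{M}\big[(k-1)AM\tau\omega^2-1\big].$$

By (7.4) this is nonnegative for $k\ge2$, and it equals $-\tau\Delta$ for $k=1$. The line search thus returns $\tau$, and the next iterate is $(t+\tau/M,-h^2,\mp h)$. Since $N$ is even, the stage ends with $v=h$, and $t$ has increased by $N\tau/M$.

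Each of the remaining stages is a single iteration with $|d|\le5\delta$ and $p^Td\ge\delta$. Then $2\nu|d|^2\le\delta^2\le p^Td$, as Lemma 7.3 requires.

*Stage 2: Leaving the feasible set.* Take $d=(\delta,-2h\eta,\eta)$ and $u=0$. Then $\nabla g^Td=0$, $\Delta=\delta$, and $g(x+d)=\eta^2$. The unit step changes $P_A$ by $-\delta+A\eta^2\le-\delta/2$, so it is accepted. Here $|H|\lesssim1/\delta\le M$.

*Stage 3: Raising the penalty parameter.* Now $\varphi=\eta^2\le\rho$, so $\theta=\kappa=\eta^2/2$. Take $u=(1-\sigma)A'$ and $d=(\zeta,-\theta,0)$, where

$$\zeta:=\delta\ \text{ if } b>0,\qquad\zeta:=-2-N\tau/M\ \text{ if } b=0.$$

The linearized constraint holds with equality, $|\zeta|\le4\delta$, and $p^Td=\zeta+u\theta$. The last quantity is at least $\delta$. This is clear if $b>0$. If $b=0$, it holds because $\delta=1$ and $u\theta=(1-\sigma)R^{a/2}/4\ge5$.

Since $|p|\lesssim A$, we have $|H|\lesssim A^2/\delta=M$. By Lemma 7.3, $\pi=u/(1-\sigma)=A'>2A$, so the penalty parameter becomes $A'$. Along the step, $f$ and $g$ are affine and $g$ stays positive. Hence the unit step changes $P_{A'}$ by exactly $-\Delta$ and is accepted.

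*Stage 4: Returning to the boundary.* The iterate now has $z=-h^2-2h\eta-\eta^2/2$ and $v=h+\eta$. Take $u=0$, and let $d$ increase $t$ by $\delta$ and move $(z,v)$ to $(-h'^2,h')$. Since $h,h',\eta\le\delta\le1$, we have $|d|\le5\delta$. By convexity,

$$g(x)+\nabla g(x)^Td\le g(x+d)=0\le\kappa .$$

Thus Lemma 7.3 applies, with $|H|\lesssim1/\delta\le M$. We have $\Delta=\delta+A'\varphi(x)$, and the unit step changes $P_{A'}$ by exactly $-\Delta$. It is accepted, and the next cycle can begin.

Cycle $j$ has $R^j+3$ iterations, so $i\asymp N$ within it. Hence the parameters satisfy (1.2). The coordinates $z$ and $v$ are bounded. The net change of $t$ over a cycle is $N\tau/M+2\delta+\zeta$. If $b=0$, this is zero, and $t$ varies by at most $4$ within the cycle. If $b>0$, then $t$ is increasing and the change is at most $2N^{1-s}+3N^{-b}$, which is summable over $j$ because $s>1$. In both cases the run is bounded, and the translation described above completes the proof. ∎

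*Remarks.* (1) The case $(a,b,c)=(2/3,0,0)$ gives a failure of Burke's own penalty rule with fixed radii, uniformly positive definite matrices, and $|H_i|\lesssim i^{2/3}$. In that run $\sum_i(1+\max_{j\le i}|H_j|)^{-1}=\infty$. So the series condition that suffices for the trust region methods of [12, 14] does not suffice here.

(2) We have not determined the admissible region when $\nu_i\to0$ and the penalty rule has no margin.
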